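# Tight Bounds for Deadlock-Free Repair of Pairwise and Broadcast Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of parameterized repair for pairwise rendezvous systems and broadcast protocols. The problem, due to Jacobs, Sakr and Völp, asks whether transitions can be deleted so that a system becomes safe and deadlock-free for every number $n\ge1$ of user processes. For pairwise systems with a controller, it is ACKERMANN-complete. The lower bound holds without a safety requirement, over nine actions, and with exactly one transition per state. For broadcast protocols without a controller, repair is also ACKERMANN-complete, and hence decidable, although deadlock detection is undecidable. Here a propositional constraint of linear size replaces the deadlock check. Broadcast repair becomes undecidable if a controller is added, or if the system with a single process is exempted.

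## I. Introduction

A faulty concurrent system can often be corrected by removing some of its choices. Jacobs, Sakr and Völp [1] automated this for systems with arbitrarily many processes. Their algorithm lets a SAT solver propose transitions to delete, and checks each proposal for safety and for deadlocks.

For two of their system classes, the deadlock check is an obstacle. For pairwise rendezvous it is as hard as reachability in vector addition systems [3], and for broadcast protocols they prove it undecidable. They therefore suggest approximate checks, or additional constraints that imply deadlock-freedom. Both can miss repairs. We ask how far a better algorithm could go.

**Research Challenges.** Hardness of deadlock detection does not imply hardness of repair, because a repair may delete the hard part of the system. In the undecidability proof of [1], the initial state of the controller has a self-loop, and keeping only this loop in that state removes all deadlocks. This leaves two questions.

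- **C1** Can repair be decided without deciding deadlocks?
- **C2** Can a hard computation be encoded so that no repair can remove it?

**Repair without Deadlock Detection: an Example.** Consider a broadcast protocol with initial state $i$ and sends $i\xrightarrow{a!!}p$, $p\xrightarrow{b!!}p$ and $q\xrightarrow{c!!}d$. Receiving $a$ moves a process from $i$ to $q$, receiving $c$ moves every process to $d$, and all other receives have no effect. With two or more processes, the sequence $a\,c$ leads to a deadlock.

A single process never sends $c$. If we delete that send, the most recent sender is always in $p$ and can continue. We show that this argument generalizes to every repairable broadcast protocol without a controller, and that pairwise systems have no comparable shortcut.

**Contributions.** Our results are the last two columns of the table. Here $A$ is a controller, $B$ is a user template, and correctness is required for all $n\ge1$.

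| System | Deadlock detection (known) | Repair, no safety requirement | Repair |
|---|---|---|---|
| pairwise $A\Vert B^n$ | ACKERMANN-complete | ACKERMANN-complete | ACKERMANN-complete |
| broadcast $B^n$ | undecidable | linear time | ACKERMANN-complete |
| broadcast $A\Vert B^n$ | undecidable | undecidable | undecidable |

Our main construction simulates a vector addition system by two pairwise templates that contain no branching and use nine actions (Sect. III). It shows that deadlock detection and safety checking keep their full complexity on such templates. Since every state must keep a transition, a repair can delete nothing from them.

For broadcast protocols we give a constraint that guarantees deadlock-freedom and preserves the existence of a repair (Sect. IV). We also locate the border of this result: if correctness of $B^n$ is required for all $n$ in a fixed infinite set $N$, then repair is decidable exactly when $1\in N$ (Sect. V).

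## II. System Model

We use the synchronizing systems of [1, App. C].

**Processes.** A *template* is a finite transition system with an initial state, over a nonempty finite set of actions. Pairwise templates have labels $\tau$, $a!$ and $a?$. Broadcast templates have labels $\tau$, $a!!$ and $a??$. An action may label several transitions.

Every state must have an outgoing transition. In a broadcast template, every state must have an $a??$-transition for every action $a$. A pairwise template is *branch-free* if every state has exactly one outgoing transition.

**Systems.** For $n\ge1$, the system $A\Vert B^n$ consists of one copy of $A$ and $n$ copies of $B$, all starting in their initial states. A *pairwise system* has this form. A *broadcast protocol* has the form $B^n$, unless we explicitly add a controller. In a step, one of the following happens:

- one process takes a $\tau$-transition;
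- one process takes an $a!$-transition and another takes an $a?$-transition;
- one process takes an $a!!$-transition and all others take $a??$-transitions.

A *configuration* records the state of $A$, if present, and the number of $B$-processes in each state. A *deadlock* is a reachable configuration without a successor. Given a finite set $ERR$ of configurations, a system is *safe* if no reachable configuration covers an element of $ERR$, that is, has the same controller state and at least as many processes in every state of $B$.

**The Repair Problem.** Let $\delta$ be the set of all local transitions. A *candidate* is a subset of $\delta$ that still satisfies the requirements on templates. For a set $N$ of positive integers, an *$N$-repair* is a candidate that is safe and deadlock-free for all $n\in N$. A *repair* is an $N$-repair for $N=\{1,2,\dots\}$.

The *repair problem* asks, given the templates and $ERR$, whether a repair exists. The *safety repair problem* drops deadlock-freedom. The latter is the version defined in [1, Sect. II], while the algorithm of [1] aims at the former.

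**Known Results.** A *VASS* has finitely many states and counters over $\mathbb N$. Each edge $(p,o,q)$ carries an operation $c^+$ or $c^-$, which increments or decrements the counter $c$. Runs start in $(p_0,\mathbf 0)$.

ACKERMANN is the class $\mathbf F_\omega$. It is closed under complement and under primitive recursive Turing reductions, and its hard problems are not primitive recursive [12]. We use three facts.

- **F1** Reachability in VASS is ACKERMANN-complete, also for targets $(p_f,\mathbf 0)$ [5], [6], [7]. Coverability and state reachability in VASS are EXPSPACE-complete [8], [9].
- **F2** For pairwise systems, parameterized safety checking reduces in polynomial time to VASS coverability, and deadlock detection reduces in elementary time to VASS reachability [3].
- **F3** State reachability in VASS with counter resets is ACKERMANN-hard [10]. Parameterized safety of broadcast protocols is in ACKERMANN [4], [11].

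## III. Repair of Pairwise Systems

This section addresses **C2** for pairwise systems. The proofs of all lemmas in this paper are in the Appendix.

### A. A Simulation without Branching

Consider a VASS $V$ with a distinguished counter $\sigma$ such that

$$\text{a state with an outgoing }\sigma^-\text{-edge has no other outgoing edge.}\tag{$*$}$$

An *underflow* is a reachable configuration $(p,v)$ in which $p$ has an outgoing $\sigma^-$-edge and $v(\sigma)=0$.

**Lemma 1.** *It is ACKERMANN-hard to decide whether a VASS satisfying $(*)$ has an underflow.*

We construct branch-free templates that deadlock for some $n$ exactly if $V$ has an underflow. The template $B$ is a row of gadgets. The controller escorts fresh processes along this row and leaves them in front of different gadgets. Choosing an edge of $V$ then amounts to choosing a rendezvous partner.

The difficulty is that waiting processes may intercept messages during an escort, and that processes may run out. Neither event may corrupt the simulation or cause a false deadlock.

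**Words and Calls.** We write a branch-free template as an ultimately periodic word of labels. The word $\overline w$ is obtained from $w$ by exchanging $!$ and $?$. The nine actions are $\mathsf x,\mathsf g,\mathsf z$ and the six *watched* actions $\mathsf f,\mathsf r,\mathsf s,\mathsf k,\mathsf 0,\mathsf 1$.

A *place* is a state or a counter of $V$. Every place $c$ has operations $c^+$ and $c^-$. We give the operations $o\ne\sigma^-$ distinct codes $b_1\cdots b_\lambda\in\{\mathsf 0,\mathsf 1\}^\lambda$ of the same length, and define the *calls*

$$\langle o\rangle=\mathsf s!\;\mathsf k?\;b_1!\;\mathsf k?\cdots b_\lambda!\;\mathsf k?,\qquad\langle\sigma^-\rangle=\mathsf z!\;\mathsf k?.$$

A process at the beginning of $\overline{\langle o\rangle}$ is a *server* for $o$.

**The User Template.** The gadgets are

$$
\begin{aligned}
G_0&=\mathsf x?\;\mathsf x!, \qquad G_1=\mathsf g?\;\mathsf k!,\\
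U_c&=\overline{\langle c^+\rangle}\;\overline{\langle c^-\rangle}&&\text{for each place }c,\\
T_e&=\mathsf f?\;\langle p^-\rangle\,\langle o\rangle\,\langle q^+\rangle\;\mathsf r!&&\text{for each edge }e=(p,o,q),\\
W_a&=a?\;\mathsf x!&&\text{for each watched action }a.
\end{aligned}
$$

List the $U_c$ and $T_e$ as $G_2,\dots,G_{h-1}$, and the $W_a$ as $G_h,\dots,G_{m-1}$. Let

$$B=G_0\,G_1\cdots G_{m-1}\;\mathsf x?\;\tau^\omega .$$

*Entry $j$* is the state just before $G_j$, and entry $m$ is the state before the final $\mathsf x?$. A process at the entry of some $W_a$ is a *watcher*.

A process between the two halves of $U_c$ is a *unit on $c$*. Thus a $B$-process that serves $c^+$ becomes a unit on $c$, and one that serves $c^-$ ceases to be one. The units *encode* $(p,v)$ if there is one unit on $p$, none on any other state of $V$, and $v(c)$ units on each counter $c$.

**The Controller.** Let

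$$D_j=\overline{G_0}\cdots\overline{G_{j-1}},\qquad S=D_2D_3\cdots D_{h-1},\qquad F=\mathsf f!\;\mathsf r?,$$

$$A=D_mD_{m-1}\cdots D_h\;\;S\;\langle p_0^+\rangle\;(S\,F)^\omega .$$

The word $D_j$ is meant to deliver a process to entry $j$, and $F$ to fire an edge of $V$. We call $D_m\cdots D_h$ the *set-up* and the remainder the *main phase*. The factors $\overline{G_j}$, $\langle p_0^+\rangle$ and $F$ in this definition are the *blocks* of $A$. Both templates are computable in polynomial time.

### B. Properties of the Construction

Sends and receives alternate in $A$, and in $B$ up to its $\tau$-loop. The template $A$ starts with a send, and $B$ starts with a receive. Hence exactly one process is at a send until some process enters the $\tau$-loop, and none is afterwards. We call the action of this send *pending*.

A reachable configuration is *aborted* if

1. some process is in the $\tau$-loop, or
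2. $\mathsf x$ is pending, entry $m$ is occupied, and $A$ waits to receive an action other than $\mathsf x$.

**Lemma 2.** *(a) An aborted configuration is not a deadlock, $A$ is at a receive in it, and all its successors are aborted.*

*(b) Suppose entry $m$ is occupied and $A$ is in a block other than $\overline{G_0}$ and the $\overline{W_a}$. If a watcher receives an action, the resulting configuration is aborted.*

A configuration is *at rest* if $A$ is at the beginning of a block and every $B$-process is at an entry or is a unit.

**Lemma 3.** *Suppose $A$ starts $\overline{G_0}\,\overline{G_1}$ in the initial configuration, or at rest with entry $m$ occupied. Then no deadlock occurs during these blocks. Unless the path aborts, both end at rest, and their only effect outside entries $0$ and $1$ is to add one process to entry $2$.*

**Lemma 4.** *For every $n\ge1$, no deadlock occurs during the set-up. Unless the path aborts, the set-up ends at rest, without units, and with entries $h,\dots,m$ occupied.*

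The main phase contains no block $\overline{W_a}$. By Lemmas 2 and 3, no process can then leave one of the entries $h,\dots,m$ without aborting the path. So until the path aborts, every watched action has a receiver.

**Lemma 5.** *Consider a non-aborted configuration of the main phase in which a process is about to start a call $\langle o\rangle$, and only watchers wait for $\mathsf k$, $\mathsf 0$ or $\mathsf 1$. If $o=\sigma^-$ and there is no server for $o$, this configuration is a deadlock. Otherwise no deadlock occurs during the call. In that case, unless the path aborts, the caller completes the call with one server for $o$, and no other process moves.*

**Theorem 1 (Soundness).** *Whenever $A$ is at the beginning of $F$, the units encode a reachable configuration of $V$. If $A\Vert B^n$ has a deadlock for some $n\ge1$, then $V$ has an underflow.*

*Proof.* By Lemmas 2(a) and 4, it suffices to consider non-aborted paths in the main phase. We show by induction that every block begins at rest, that there are no units at the beginning of any block up to $\langle p_0^+\rangle$, and that at the beginning of every later block the units encode a reachable configuration of $V$.

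At rest, only watchers wait for $\mathsf k$, $\mathsf 0$ or $\mathsf 1$. This remains true after the action $\mathsf f$ and after each completed call. So Lemma 5 applies to all calls below.

*Blocks $\overline{G_0}$ and $\overline{G_1}$.* These are covered by Lemma 3.

*Block $\overline{U_c}=\langle c^+\rangle\langle c^-\rangle$.* The first call creates a unit on $c$. The second call therefore has a server, and it removes a unit on $c$. There is no deadlock, and the numbers of units are unchanged.

*Block $\langle p_0^+\rangle$.* There is no deadlock, and afterwards the units encode $(p_0,\mathbf 0)$.

*Block $F$.* The action $\mathsf f$ goes to a process $\pi$ at the entry of some $T_u$, say with $u=(p,o,q)$. While $A$ waits for $\mathsf r$, the three calls of $\pi$ are served by $B$-processes. If all three complete, then $u$ was enabled in the encoded configuration, and the units now encode its successor. The action $\mathsf r$ then ends the block at rest.

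A deadlock can only occur at the second call, with $o=\sigma^-$ and no unit on $\sigma$. The first call has then found a unit on $p$, so the encoded configuration was an underflow.

*Block $\overline{T_e}$.* Again $\mathsf f$ goes to a process $\pi$ at the entry of some $T_u$, possibly with $u\ne e$. Each call of $\pi$ is now served either by $A$ or by a $B$-process. The controller reaches $\mathsf r?$ only after serving three calls, and $\pi$ makes exactly three. If $A$ serves all of them, the block ends at rest with the units untouched. Otherwise only a watcher can receive the final $\mathsf r$ of $\pi$, which aborts the path.

As before, a deadlock requires that $u=(p,\sigma^-,q)$ and that the second call has no server. Suppose $A$ served the first call. Then $e$ also leaves $p$, so $e=u$ by $(*)$, and $A$ is a server for the second call. This is a contradiction. Hence a unit on $p$ served the first call, and there is no unit on $\sigma$. The encoded configuration was therefore an underflow. ∎

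**Theorem 2 (Completeness).** *Let $(p,v)$ be reachable in $V$. For all sufficiently large $n$, the system $A\Vert B^n$ reaches a configuration in which $A$ is at the beginning of $F$ and the units encode $(p,v)$. If $(p,v)$ is an underflow, it also reaches a deadlock.*

*Proof.* Execute every $D_j$ in lockstep with one fresh process from entry $0$. This moves that process to entry $j$ and changes nothing else. Each $S$ thus adds a process to the entry of every $U_c$ and every $T_e$.

Consequently the block $\langle p_0^+\rangle$ has a server, and each $F$ can fire any edge enabled in the encoded configuration. We follow a run to $(p,v)$ in this way, which uses finitely many processes. If $(p,v)$ is an underflow, let the next $F$ choose the $\sigma^-$-edge of $p$. Its first call succeeds, and its second call is a deadlock by Lemma 5. ∎

### C. Complexity of Repair

**Theorem 3.** *For pairwise systems $A\Vert B^n$, the repair problem is ACKERMANN-complete and the safety repair problem is EXPSPACE-complete. Both lower bounds hold for branch-free templates over nine actions, and the first holds with $ERR=\emptyset$.*

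*Proof.* For the upper bounds, enumerate the candidates and apply F1 and F2.

For branch-free templates, the only candidate is $\delta$. With $ERR=\emptyset$, Theorems 1 and 2 show that it is a repair exactly if $V$ has no underflow. Lemma 1 gives ACKERMANN-hardness.

For safety repair, take a VASS with a target state $p_f$ and add an unused counter $\sigma$. Let $ERR$ consist of the configuration with $A$ at the beginning of $F$ and one unit on $p_f$. By Theorems 1 and 2, the system is safe for all $n$ exactly if $p_f$ is unreachable. F1 gives EXPSPACE-hardness. ∎

In particular, no primitive recursive algorithm finds a deadlock-free candidate of a pairwise system whenever one exists and reports failure otherwise. This holds whatever approximation or constraints the algorithm uses.

## IV. Repair of Broadcast Protocols

For broadcast protocols, **C1** has a positive answer.

### A. Repair without Deadlock Detection

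**The Anchor Constraint.** Call a transition *active* if its label is $\tau$ or a send. As in [1], each transition $t$ is also a propositional variable, which is true if $t$ is kept. We add a variable $R_q$ for each state $q$ and consider the conjunction of

$$
\begin{aligned}
&R_{\mathit{init}},\\
&t\to R_{q'}&&\text{for each }t=(q,a!!,q'),\\
&t\wedge R_q\to R_{q'}&&\text{for each }t=(q,\tau,q'),\\
&R_q\to\textstyle\bigvee\{t\mid t\text{ is active and leaves }q\}&&\text{for each state }q.
\end{aligned}
$$

This formula has linear size. A candidate is *anchored* if it satisfies the formula for some values of the $R_q$.

**Theorem 4.** *For broadcast protocols $B^n$:*

1. *every anchored candidate is deadlock-free for all $n\ge1$;*
2. *every candidate that is deadlock-free for $n=1$ can be made anchored by deleting sends only.*

*Proof.* (1) Let $R=\{q\mid R_q\text{ is true}\}$. We claim that some process is always in $R$. This holds initially. After a broadcast, the sender is in $R$. In a $\tau$-step, a process in $R$ either does not move or moves within $R$. Finally, every state in $R$ has an active transition, and active transitions are never blocked.

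(2) Let $R$ be the set of states that the candidate reaches for $n=1$. It contains the initial state and is closed under active transitions. By deadlock-freedom, each of its states has an active transition. Delete all sends that leave a state outside $R$. The result is a candidate, since no receive was deleted, and $R$ shows that it is anchored. ∎

Deleting transitions preserves safety. Hence a repair exists exactly if some anchored candidate is safe for all $n$, and the search for it needs no deadlock check. This remains true under any user constraint that is preserved by deleting sends, such as requiring deterministic receives or keeping all $\tau$-transitions.

**Corollary 1.** *For broadcast protocols $B^n$ with $ERR=\emptyset$, the repair problem is decidable in linear time.*

*Proof.* Deadlock-freedom for $n=1$ requires a path of active transitions from the initial state into a cycle of active transitions. Conversely, such a path and cycle, together with all receives, form an anchored candidate. ∎

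### B. A Matching Lower Bound

**Counter Programs.** A *counter program* has counters $1,\dots,d$ and a finite set $L$ of locations, including an initial location $\ell_0$ and a final location $\ell_f$ without outgoing edges. Every other location $\ell$ has either one edge $(\ell,\mathit{inc}_j,\ell')$, or one pair of edges $(\ell,\mathit{dec}_j,\ell')$ and $(\ell,\mathit{zero}_j,\ell'')$.

A *reset run* starts in $(\ell_0,\mathbf 0)$. It may take $\mathit{dec}_j$ only if counter $j$ is positive. It may always take $\mathit{zero}_j$, which sets counter $j$ to $0$. The run is *exact* if it takes $\mathit{zero}_j$ only when counter $j$ is already $0$.

It is undecidable whether an exact run reaches $\ell_f$ [13]. For reset runs the question is ACKERMANN-hard by F3. Indeed, a plain decrement or reset is a pair whose unwanted edge leads to an endless loop. A binary choice is an increment of a fresh counter followed by a pair on that counter.

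By inserting increments of another fresh counter, we may assume the following:

- $\ell_0$ has an increment edge;
- exactly one edge $e_f$ enters $\ell_f$, and it is an increment;
- no $\mathit{inc}_j$-edge enters a location that has an outgoing $\mathit{dec}_j$-edge.

**The Core Protocol.** We use a variant of the standard weak simulation of counters by broadcasts [4], [14]. From now on, all unspecified receives are self-loops.

The core has the states $L\times\{0,\dots,d\}$, $\mathit{used}$ and $\mathit{lost}$. Each edge $e=(\ell,op,\ell')$ is an action with a single send, which leads from $src(e)$ to $tgt(e)$:

| $op$ | $src(e)$ | $tgt(e)$ |
|---|---|---|
| $\mathit{inc}_j$ | $(\ell,0)$ | $(\ell',j)$ |
| $\mathit{dec}_j$ | $(\ell,j)$ | $\mathit{used}$ |
| $\mathit{zero}_j$ | $(\ell,0)$ | $\mathit{used}$ |

Receiving $e$ moves $(\ell,i)$ to $(\ell',i)$, except that $(\ell,j)$ moves to $\mathit{lost}$ if $op=\mathit{zero}_j$. Every state has at most one send. By our last assumption, no state $tgt(e)$ has a send.

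**Lemma 6.** *Start the core with $n\ge0$ processes in $(\ell_0,0)$.*

*(a) The actions of every finite path form a reset run. If this run ends in $(\ell,v)$, then $v(j)$ processes are in $(\ell,j)$ for each $j\ge1$, and all others are in $(\ell,0)$, $\mathit{used}$ or $\mathit{lost}$. The state $\mathit{lost}$ is empty if and only if the run is exact.*

*(b) Every reset run with fewer than $n$ edges arises in this way, with $(\ell,0)$ occupied at the end.*

**Theorem 5.** *The repair problem for broadcast protocols $B^n$ is ACKERMANN-complete.*

*Proof.* For the upper bound, check the safety of each anchored candidate using F3.

For the lower bound, we arrange that a single process needs all sends. List the edges of a counter program as $e_1,\dots,e_t$, where $e_1$ leaves $\ell_0$, and let $e_{t+1}=e_1$. Extend the core by states $y_1,\dots,y_t$ and $\mathit{dead}$, and modify it as follows:

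- The send of $e_i$ leads to $y_i$ instead of $tgt(e_i)$.
- On receiving an edge, $y_i$ moves to the state to which $tgt(e_i)$ would move.
- There is a send $(y_i,\mathit{stop}_i!!,src(e_{i+1}))$. Receiving $\mathit{stop}_i$ moves every state to $\mathit{dead}$.

The initial state is $(\ell_0,0)=src(e_1)$. The set $ERR$ consists of the configuration with one process in $(\ell_f,0)$.

For $n=1$, the only run follows the cycle $src(e_1),y_1,src(e_2),y_2,\dots$. It uses every send, and each of its states has exactly one active transition. So deleting any send causes a deadlock. The receives are deterministic and cannot be deleted. Thus $\delta$ is the only possible repair, and it is anchored by the states of the cycle.

Until the first $\mathit{stop}$, the protocol behaves exactly like the core, with $y_i$ read as $tgt(e_i)$. Afterwards, the sender stays on the cycle, which avoids $(\ell_f,0)$, and all other processes stay in $\mathit{dead}$. By Lemma 6, $\delta$ is safe for all $n$ exactly if no reset run reaches $\ell_f$. ∎

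## V. Extensions

Theorem 4 relies on the requirement that one process can run on its own. We now show that decidability is lost without it.

### A. Broadcast with a Controller

**Theorem 6.** *The repair problem for broadcast systems $A\Vert B^n$, $n\ge1$, is undecidable, even with $ERR=\emptyset$.*

*Proof.* Given a counter program, we construct templates with three properties.

- **P1** Every candidate other than $\delta$ has a deadlock for $n=1$.
- **P2** If no exact run reaches $\ell_f$, then $\delta$ is deadlock-free for all $n\ge1$.
- **P3** If an exact run reaches $\ell_f$, then $\delta$ has a deadlock for all sufficiently large $n$.

A repair then exists exactly if no exact run reaches $\ell_f$.

*Construction.* The template $B$ extends the core by the states $\mathit{wait}$ (initial), $\mathit{probe}$, $\mathit{boot}$, $\mathit{on}$, $\mathit{off}$ and $\mathit{dead}$, with these transitions:

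| Action | Send | Receives |
|---|---|---|
| $\mathit{ask}$ | $\mathit{wait}\to\mathit{probe}$ | $\mathit{probe}\to\mathit{boot}$ |
| $\mathit{go}$ | $\mathit{boot}\to\mathit{off}$ | $\mathit{wait}\to(\ell_0,0)$, $\mathit{probe}\to\mathit{on}$, $\mathit{boot}\to\mathit{off}$ |
| $\mathit{tick}$ | $\mathit{on}\to\mathit{off}$ | $\mathit{off}\to\mathit{on}$ |
| $e_f$ | as in the core | $\mathit{on}\to\mathit{off}$, $\mathit{lost}\to\mathit{on}$, otherwise as in the core |

List $\mathit{go}$, $\mathit{tick}$ and all edges as $b_1,\dots,b_t$, and let $src(b_i)$ be the state that sends $b_i$. The controller has states $a_0$ (initial), $\mathit{idle}$, $u_1,\dots,u_t$ and $w_1,\dots,w_t$. With $u_{t+1}=u_1$, its transitions are

$$a_0\xrightarrow{\mathit{ask}??}u_1\xrightarrow{\mathit{ask}??}\mathit{idle},\qquad u_i\xrightarrow{\mathit{put}_i!!}w_i\xrightarrow{b_i??}u_{i+1}.$$

On receiving $\mathit{put}_i$, a $B$-process moves to $\mathit{dead}$ if it is in $\mathit{wait}$ or $\mathit{dead}$, and to $src(b_i)$ otherwise.

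All receives are deterministic, every state has at most one send, and no send ends in a state that has a send. Every run begins with $\mathit{ask}$. The second step is $\mathit{put}_1$ or, if $n\ge2$, possibly another $\mathit{ask}$.

*Case 1: the second step is $\mathit{put}_1$.* Now all $B$-processes but one are dead. The run is

$$\mathit{ask}\,(\mathit{put}_1\,b_1\cdots\mathit{put}_t\,b_t)^\omega,$$

and from the third step on exactly one send is enabled at a time. For $n=1$ this is also true of the first two steps. Since the run uses every send, P1 follows.

*Case 2: the second step is $\mathit{ask}$.* Now $A$ stays in $\mathit{idle}$. After $k\ge2$ occurrences of $\mathit{ask}$, one process is in $\mathit{probe}$ and $k-1$ are in $\mathit{boot}$, so $\mathit{go}$ is enabled. After $\mathit{go}$, one process is in $\mathit{on}$, $k-1$ are in $\mathit{off}$, and $n-k$ are in $(\ell_0,0)$. From then on, only $\mathit{tick}$ and edges can be sent, and the last $n-k$ processes run the core until $e_f$ is sent.

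Consider the condition that at least two processes are in $\{\mathit{on},\mathit{off}\}$ and at least one is in $\mathit{on}$. It holds after $\mathit{go}$, and it enables $\mathit{tick}$. It is preserved by $\mathit{tick}$, by all edges other than $e_f$, and by $e_f$ if $\mathit{lost}$ is occupied. If $e_f$ is sent while $\mathit{lost}$ is empty, no send is enabled afterwards.

So a deadlock occurs exactly if $e_f$ is sent while $\mathit{lost}$ is empty. Lemma 6(a) gives P2, and Lemma 6(b) with $k=2$ gives P3. ∎

### B. Other Sets of System Sizes

**Theorem 7.** *Fix an infinite set $N$ of positive integers. For broadcast protocols $B^n$, the existence of an $N$-repair is ACKERMANN-complete if $1\in N$. If $1\notin N$, it is undecidable, even with $ERR=\emptyset$.*

*Proof.* Let $1\in N$. A path to an error can be replayed with additional processes, so an $N$-repair is safe for all $n$. By Theorem 4 it contains a repair. Since every repair is an $N$-repair, Theorem 5 applies.

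Let $1\notin N$. Merge the templates $A$ and $B$ of Theorem 6 into one template. Add a new initial state $i$, two states $v,v'$, and the sends $(i,\mathit{join}!!,v)$ and $(v',\mathit{cut}!!,a_0)$. Receiving $\mathit{join}$ moves $v$ to $v'$. Receiving $\mathit{cut}$ moves $i$ to $\mathit{dead}$, and moves $v$ and $v'$ to $\mathit{wait}$.

For $n\ge2$, every run starts with $\mathit{join}^k\,\mathit{cut}$ for some $2\le k\le n$, and every such $k$ is possible. The result is the initial configuration of $A\Vert B^{k-1}$, together with $n-k$ dead processes.

A candidate without $\mathit{join}$ deadlocks at once. A candidate with $\mathit{join}$ but without $\mathit{cut}$ deadlocks after $\mathit{join}^n$. Any other candidate different from $\delta$ has a deadlock by P1, using $k=2$. So only $\delta$ can be an $N$-repair. Since $N$ is infinite, P2 and P3 show that it is one exactly if no exact run reaches $\ell_f$. ∎

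### C. Repairs for Bounded Sizes

When no repair exists, [1] suggests settling for a candidate that works up to some size. The size at which the last candidate fails can be very large.

**Corollary 2.** *Let $f$ be primitive recursive. There is a branch-free pairwise instance, of some size $s$, that has a $\{1,\dots,f(s)\}$-repair but no repair. There is also a broadcast instance without a controller with this property.*

*Proof.* Otherwise, exploring the finite systems with $n\le f(s)$ for every candidate would decide the respective repair problem in primitive recursive time. This contradicts Theorem 3 or Theorem 5. ∎

## VI. Related Work

The closest work is [1] and its journal version [2]. The repair problem, the idea of enforcing deadlock-freedom by initial constraints, and the undecidability of deadlock detection for broadcast protocols come from [1]. To our knowledge, the complexity of repair for pairwise systems and its decidability for broadcast protocols had not been determined. Eichler, Jacobs and Weil-Kennedy [20] generalize the counter abstraction of [1] and obtain PSPACE procedures, for a class that excludes pairwise rendezvous and reliable broadcast.

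Representing a counter by waiting processes goes back to German and Sistla [3]. Their reductions, together with [5], [6], [7], give the complexity of pairwise deadlock detection. They place the control graph of the VASS in the controller, where a repair could prune it. Sect. III removes this branching from both templates. Taylor [15] proved intractability results for rendezvous programs with a given set of tasks. For copies of one thread that synchronize through semaphores, Fajstrup [16] shows that deadlock-freedom has a cutoff equal to the total capacity. By Corollary 2, branch-free rendezvous with a controller has no primitive recursive cutoff.

Our core protocol follows known simulations by broadcast protocols [4] and by reset and transfer nets [14], including the idea of collecting wrongly reset tokens. ACKERMANN-completeness of broadcast safety is also known [10], [11]. The new parts are the anchor constraint and the constructions that force a repair to keep every transition.

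Guillou, Sangnier and Sznajder [19] recover decidability of global properties by restricting protocols to be wait-only. Theorem 5 instead leaves the input template unrestricted and restricts the repair. Local strategies have been studied for reachability objectives in broadcast networks [18], and for deadlock avoidance among a given set of processes that share locks [17].

## VII. Conclusion and Future Work

Deadlock-free repair is ACKERMANN-complete both for pairwise systems with a controller and for broadcast protocols without one, but for different reasons. In the pairwise case, avoiding deadlocks already has this complexity, even without branching. In the broadcast case, avoiding deadlocks is easy and the complexity comes from safety. Adding a controller or exempting the one-process system makes broadcast repair undecidable.

An anchored repair may delete sends that a designer would like to keep. It would be useful to know which user constraints that protect sends still allow a decision procedure. We also leave open the least number of actions for which Theorem 3 holds.

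## Appendix: Full Proofs of the Lemmas

**Proof of Lemma 1.** We reduce from reachability of $(p_f,\mathbf 0)$. Add two fresh counters $\sigma$ and $c_0$. Split each edge $e=(p,c^\pm,q)$ into $(p,c^\pm,p_e)$ and $(p_e,\sigma^\pm,q)$, with the same sign and a fresh state $p_e$. Then add edges $(p_f,c_0^+,p')$ and $(p',\sigma^-,p'')$ with fresh states $p'$ and $p''$. Condition $(*)$ holds.

In the original states and in $p'$, the counter $\sigma$ equals the sum of the original counters. In a state $p_e$ that follows a decrement, it exceeds this sum by one. So an underflow can only occur in $p'$, and it occurs there exactly if $(p_f,\mathbf 0)$ is reachable in the original VASS. ∎

**Proof of Lemma 2.** (a) If a process is in the $\tau$-loop, it can move forever. No process is at a send, so no other step is possible.

In the second kind of aborted configuration, a process at entry $m$ can receive $\mathsf x$, and then it enters the $\tau$-loop. The only other processes waiting for $\mathsf x$ are at entry $0$. If one of them receives it, then $\mathsf x$ is pending again, entry $m$ is still occupied, and $A$ has not moved.

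(b) After the step, the watcher is at $\mathsf x!$. Blocks end with a receive, so $A$ is still in the same block, even if it was the sender. This block does not contain $\mathsf x$, so $A$ waits for another action. ∎

**Proof of Lemma 3.** We have $\overline{G_0}\,\overline{G_1}=\mathsf x!\,\mathsf x?\,\mathsf g!\,\mathsf k?$. The first send has a receiver: at entry $0$ in the initial configuration, since $n\ge1$, and at entry $m$ otherwise. Whenever a process at entry $m$ receives $\mathsf x$, the path aborts.

If this does not happen, one or more processes from entry $0$ successively receive $\mathsf x$, pass it on, and arrive at entry $1$. Meanwhile $A$ waits for $\mathsf x$, so there is no deadlock. When $A$ receives $\mathsf x$, the configuration is at rest and entry $1$ is occupied.

Only processes at entry $1$ wait for $\mathsf g$. One of them receives it and then sends $\mathsf k$, which $A$ can receive. The sender thereby arrives at entry $2$. Any other receiver of $\mathsf k$ is a watcher. In that case we did not start in the initial configuration, so entry $m$ is occupied, and the path aborts by Lemma 2(b). ∎

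**Proof of Lemma 4.** We show for $j=m,\dots,h$ that $D_j$ starts at rest, without units, with entries $2,\dots,j$ empty and entries $j+1,\dots,m$ occupied. This holds initially for $j=m$.

By Lemma 3, the first two blocks of $D_j$ bring a single process $\pi$ to entry $2$, unless the path aborts. The next actions of $\pi$ form the word $w=G_2\cdots G_{j-1}$, and those of $A$ form $\overline w$. As long as they communicate only with each other, the next step is always enabled.

Every other process is at entry $0$, at entry $1$, or at an entry above $j$. Processes at entry $1$ cannot interfere, since $\mathsf g$ does not occur in $w$. Two kinds of interference remain.

- A watcher at an entry $i>j$ receives a watched action $a$. Then entry $m$ is occupied. The gadget $G_i=W_a$ is not part of $w$, and $a$ occurs in no $W_b$ with $b\neq a$. So $A$ is in a block $\overline{U_c}$ or $\overline{T_e}$, and the path aborts by Lemma 2(b).
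- The action $\mathsf x$, sent by $\pi$ at the end of some $W_b$, goes to a $B$-process. Then $\pi$ is at its next entry and $A$ waits for $\mathsf x$, so there is no deadlock. As in Lemma 3, processes move from entry $0$ to entry $1$ until the path aborts or $A$ receives $\mathsf x$. In the latter case, $A$ and $\pi$ are in step again.

Unless the path aborts, $D_j$ therefore ends at rest with $\pi$ at entry $j$, and with no other change outside entries $0$ and $1$. This gives the claim for $j-1$, and for $j=h$ it gives the lemma. ∎

**Proof of Lemma 5.** Let $o=\sigma^-$. Only servers for $\sigma^-$ wait for $\mathsf z$, and no process is in the $\tau$-loop. So the configuration is a deadlock if there is no such server. Otherwise a server receives $\mathsf z$ and sends $\mathsf k$. Either the caller receives it, which completes the call, or a watcher does, which aborts the path.

Let $o\ne\sigma^-$. All actions of the call are watched, so no deadlock occurs. Unless a watcher takes it, $\mathsf s$ is received by a server for some $o'\ne\sigma^-$. Each later action of the call is $\mathsf k$, $\mathsf 0$ or $\mathsf 1$. By assumption it can only be received by the caller, by this server, or by a watcher.

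If $o'\ne o$, then at the first position where the codes differ only a watcher can receive the bit, and the path aborts. Hence on a non-aborted path $o'=o$, and the two processes complete the call on their own. ∎

**Proof of Lemma 6.** We prove (a) by induction on the length of the path. The claim holds initially. If it holds for $(\ell,v)$, then only edges that leave $\ell$ can be sent. A $\mathit{dec}_j$-edge can be sent exactly if $v(j)>0$, and any other edge exactly if $(\ell,0)$ is occupied.

Sending an edge to $\ell'$ changes the first component of the receivers from $\ell$ to $\ell'$. In addition, $\mathit{inc}_j$ adds the sender to $(\ell',j)$, $\mathit{dec}_j$ removes the sender from $(\ell,j)$, and $\mathit{zero}_j$ moves all $v(j)$ processes from $(\ell,j)$ to $\mathit{lost}$. This matches the reset run. No process leaves $\mathit{lost}$, and processes enter it exactly at inexact steps.

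For (b), observe that each step decreases the number of processes with second component $0$ by at most one. So $(\ell,0)$ is occupied for the current location $\ell$ after each of the first $n-1$ steps, and every edge of the given run can be sent in turn. ∎
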